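# The Reliability Function of Variable-Length Lossy Joint Source-Channel Coding with Feedback under a Uniform Delay Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variable-length lossy transmission of a discrete memoryless source (DMS) $P_V$ over a discrete memoryless channel (DMC) with feedback, when the expected decoding time is constrained for every source sequence instead of on average. Suppose that the channel has positive capacity and positive transition probabilities, and that $R(D)>0$. We show that the reliability function is
$$\min_Q\Big\{D(Q\|P_V)+B\big[1-\Lambda\big(R(Q,D),D(Q\|P_V)\big)\big]^+\Big\},$$
where $R(Q,D)$ is the rate-distortion function, $B$ is Burnashev's constant, and $\Lambda$ is a single-letter function of the channel. This exponent can be strictly smaller than the minimal sum of Marton's and Burnashev's exponents. We also find the least expected decoding time of each source type. Finally, we prove a nonasymptotic version for arbitrary sources under which no distortion ball has probability above one half.

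**Index Terms:** Variable-length codes, joint source-channel coding, feedback, reliability function, unequal error protection.

## I. Introduction

When a DMC has noiseless feedback and the decoder may choose when to stop, the best error exponent at rate $R\le C$ is $B(1-R/C)$. This is Burnashev's theorem [1]. Here $C$ is the capacity, $B$ is the largest relative entropy between two rows of the channel matrix, and time is measured by the expected blocklength. Truong and Tan [2] studied the lossy transmission of $N$ symbols of a DMS in this model. For expected blocklength $N$, they obtained the excess-distortion exponent
$$E^*(D)=B\,[1-R(D)/C]^+. \tag{1}$$

The source enters (1) only through $R(D)$. Marton's exponent [3], which governs lossy compression at a fixed rate, is absent. The reason is that the blocklength is averaged over the source as well as the channel noise, so a rare source sequence may keep the decoder waiting at almost no cost.

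In this paper, we ask what happens when the delay guarantee must hold for *every* source sequence, while the excess-distortion probability is still averaged over the source. Fixed-length source-channel codes treat the source in just this way. The guarantee then holds whatever data are presented to the encoder.

### A. Related Works

For fixed-length codes without feedback, Csiszár [4], [5] bounded the source-channel exponent by expressions of the form $\min_R\{\text{source exponent}+\text{channel exponent}\}$. His bounds meet when the minimizing rate is above the critical rate. The key fact is that many classes of messages can share a codebook, each attaining the random coding exponent of its own rate. One might expect the same sum rule, with Burnashev's exponent, to answer our question. We show that it does so at moderate reliabilities but not in general.

For variable-length codes, Yamamoto and Itoh [6] gave a simple two-phase scheme, and Berlin *et al.* [7] gave a matching two-phase converse. Kostina, Polyanskiy, and Verdú [8] bounded the delay of lossy source-channel codes with feedback. Guo and Kostina [9] treated almost lossless transmission of streaming sources. Yavas [10] recently determined the second-order term for equiprobable messages. All these works average the delay over the source or message.

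The closest results concern unequal error protection. Borade, Nakiboğlu, and Zheng [11] determined the best exponent of one class of special messages in a variable-length code operating at capacity. We take the terms *uniform delay* and *red-alert exponent* from them. Nakiboğlu, Gorantla, Zheng, and Coleman [12] found, at all rates, the tradeoff between the overall error exponent and that of a single special message. Our function $\Lambda$ is a homogeneous form of their function $J$. Like theirs, our codes use Kudryashov's signaling [13]. Neither [11] nor [12] involves a distortion measure.

### B. Main Contributions

Throughout, the DMC has positive capacity and positive transition probabilities.

1. For a DMS with $R(D)>0$, we determine the reliability function under the uniform delay constraint (Theorem 1). More precisely, for each target exponent we find the least asymptotic delay of each source type, and one code attains all these minima (Theorem 2).
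2. For an arbitrary source with no distortion ball of probability above $1/2$, we bound the least uniform delay from both sides (Theorem 3). The bounds involve the source only through its optimal fixed-length source coding performance. They give, for example, the reliability function of a Gaussian source (Corollary 5).

The direct part lets many classes of messages use different control phases. The main new step is in the converse, where distortion balls overlap and the decoder chooses its ball after seeing the noise. Lemma 8 bounds what it can gain from this choice.

### C. Organization of the Paper

Section II formulates the problem, and Section III states the results. Sections IV and V contain the achievability and converse proofs. The corollaries are proved in the appendices.

### D. Notational Conventions

Logarithms are natural, $[x]^+=\max\{x,0\}$, and $\omega(t)=\sqrt{(t+2)\ln(t+2)}$. The letter $K$ denotes finite constants that depend only on the channel and may change from line to line. The set of length-$N$ sequences of type $Q$ is $\mathcal T_Q$. We use the standard estimates of the method of types [14, Ch. 2].

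## II. Problem Setting

The channel $W$ has finite alphabets $\mathcal X$ and $\mathcal Y$, rows $W_x=W(\cdot|x)$, and capacity $C>0$. We assume that $\lambda:=\min_{x,y}W(y|x)>0$ and put $b:=\ln(1/\lambda)$.

A *source* is a random variable $U\sim P_U$ on a measurable space $\mathcal U$. Each reproduction $\hat u$ has a measurable *distortion ball* $\mathcal S(\hat u)=\{u:d(u,\hat u)\le D\}$.

**Definition 1.** A *variable-length source-channel code with feedback* consists of

- measurable encoders $X_n=f_n(U,Y^{n-1})$, $n\ge1$;
- a stopping time $\tau$ of the channel outputs;
- a reproduction $\hat U=g(Y^\tau)$.

Its *excess-distortion probability* $\mathsf P_{\rm d}$ is the probability that $\tau=\infty$ or $U\notin\mathcal S(\hat U)$. Its *uniform delay* is $\sup_u\mathbb E[\tau|U=u]$. We write $\ell^*(\varepsilon)$ for the infimum of the uniform delay over codes with $\mathsf P_{\rm d}\le\varepsilon$.

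For a DMS, $U=V^N$ is i.i.d. with a distribution $P_V$ of full support on a finite set $\mathcal V$. The distortion is the per-letter average of a function $d:\mathcal V\times\mathcal V\to[0,\infty)$ with $\min_{\hat v}d(v,\hat v)=0$ for every $v$. We fix $D\ge0$ and abbreviate
$$R_Q:=R(Q,D),\qquad F_Q:=D(Q\|P_V),\qquad R(D):=R_{P_V}.$$
Both $R_Q$ and $F_Q$ are continuous in $Q$; see [14, Lemma 7.2] for the former.

**Definition 2.** The *exponent* of a sequence of codes indexed by $N$ is $\liminf_N-\frac1N\ln\mathsf P_{\rm d}$. The *uniform-delay reliability function* $E^\dagger(D)$ is the supremum of the exponents of sequences that satisfy
$$\limsup_{N\to\infty}\frac1N\max_{v^N}\mathbb E[\tau_N\,|\,V^N=v^N]\le1. \tag{2}$$

**Definition 3.** Let $P_Y^*$ be the capacity-achieving output distribution. Burnashev's constant and the red-alert exponent are
$$B:=\max_{x,x'}D(W_x\|W_{x'}),\qquad \tilde C:=\max_xD(P_Y^*\|W_x).$$
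For $R,F\ge0$, let $\Lambda(R,F)$ be the infimum of $\sum_kt_k$ over finite families of times $t_k\ge0$, input distributions $\Pi_k$, and letters $x_k$ such that
$$\sum_kt_kI(\Pi_k,W)\ge R,\qquad \sum_kt_kD(\Pi_kW\|W_{x_k})\ge F. \tag{3}$$

Thus $\Lambda(R,F)$ is the time needed to convey $R$ nats while the output accumulates divergence $F$ from the output of a fixed input word. In the notation of [12], $\Lambda(R,F)\le1$ means that $R\le C$ and $F\le J(R)$. Two terms suffice in (3), since the problem in $(t_k)$ is a linear program with two constraints.

By its definition, $\Lambda$ is nondecreasing, positively homogeneous, and subadditive. Hence it is convex. Moreover,
$$\max\Big\{\frac RC,\frac{R+F}B\Big\}\le\Lambda(R,F)\le\frac RC+\frac1B\Big[F-\frac{R\tilde C}C\Big]^+. \tag{4}$$
The lower bound follows from $I(\Pi,W)\le C$ and
$$I(\Pi,W)+D(\Pi W\|W_x)=\sum_{x'}\Pi(x')D(W_{x'}\|W_x)\le B.$$
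For the upper bound, use a capacity-achieving input for time $R/C$, and then a pair of letters attaining $B$. The same identity gives $C+\tilde C\le B$, and $\tilde C>0$ because $C>0$. By subadditivity,
$$\Lambda(R+R',F+F')\le\Lambda(R,F)+R'/C+F'/B\qquad(R',F'\ge0). \tag{5}$$
Finally, for $r\ge0$ and $0\le F\le L$, define
$$\theta(r,F,L):=\Lambda(r,F)+\frac{L-F}B. \tag{6}$$
By (4), $\theta(r,F,L)\ge L/B$, with equality when $r=0$.

## III. Main Results

**Theorem 1.** *For a DMS with $R(D)>0$,*
$$E^\dagger(D)=\min_Q\Big\{F_Q+B\big[1-\Lambda(R_Q,F_Q)\big]^+\Big\}. \tag{7}$$

Theorem 1 follows from a statement about individual types. For $E>0$, let
$$T_E(Q):=\begin{cases}\Lambda(R_Q,F_Q)+(E-F_Q)/B,&F_Q<E,\\ E/B,&F_Q\ge E.\end{cases}$$

**Theorem 2.** *Consider a DMS with $R(D)>0$, and let $E>0$.*

*(a) There is a sequence of codes with exponent at least $E$ such that $\mathbb E[\tau_N|V^N=v^N]\le NT_E(Q)+o(N)$, uniformly over types $Q$ and $v^N\in\mathcal T_Q$.*

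*(b) For every sequence of codes with exponent at least $E$, and every sequence of types $Q_N\to Q$,*
$$\liminf_{N\to\infty}\frac1N\mathbb E[\tau_N\,|\,V^N\in\mathcal T_{Q_N}]\ge T_E(Q).$$

Part (a) is proved in Section IV and part (b) in Section V.

*Proof of Theorem 1.* Let $\Phi(Q)$ be the expression in braces in (7), and let $E_0=\min\Phi$. Note that $E_0\le\Phi(P_V)\le B$.

Suppose that $0<E<E_0$. If $F_Q<E$, the positive part in $\Phi(Q)$ is nonzero, so $T_E(Q)=1-(\Phi(Q)-E)/B<1$. Otherwise $T_E(Q)=E/B<1$. The codes of Theorem 2(a) therefore satisfy (2).

Suppose that $E>E_0$. A minimizer $Q$ has $F_Q<E$ and $F_Q+B(1-\Lambda(R_Q,F_Q))<E$. Hence $T_E(Q)>1$, and Theorem 2(b) rules out (2). ∎

For an arbitrary source, let
$$p(M):=\inf_{\hat u_1,\dots,\hat u_M}\mathbb P\Big(U\notin\bigcup_{i=1}^M\mathcal S(\hat u_i)\Big)$$
be the optimal excess-distortion probability of source codes with $M$ codewords. Define
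$$\Theta(\varepsilon):=\sup_{M:\,p(M)\ge\varepsilon}\Big\{\Lambda\Big(\ln M,\ln\frac1{p(M)}\Big)+\frac1B\ln\frac{p(M)}\varepsilon\Big\}. \tag{8}$$

**Theorem 3.** *For every source with $p(1)\ge1/2$, every $\varepsilon\in(0,1/2]$, and every $\eta\in(0,1)$,*
$$\ell^*(2\varepsilon)\le\Theta(\varepsilon)+K\omega(\Theta(\varepsilon)), \tag{9}$$
$$\ell^*(\eta\varepsilon)+K\omega(\ell^*(\eta\varepsilon))\ge(1-\eta)\,\Theta(\varepsilon). \tag{10}$$
*The constant $K$ depends only on the channel.*

The two bounds are proved in Sections IV and V, respectively.

We next compare (7) with two benchmarks. Let $F_{\rm M}(R)=\inf\{F_Q:R_Q>R\}$ be Marton's exponent, and define
$$E_{\rm sum}:=\min_Q\big\{F_Q+B[1-R_Q/C]^+\big\},\qquad E_{\rm sep}:=\sup_{0\le R\le C}\min\big\{F_{\rm M}(R),\,B(1-R/C)\big\}.$$
The first is Csiszár's sum rule with Burnashev's exponent. The second is the usual separation exponent, for a fixed-rate source code followed by a channel code that protects all indices equally. *Lossless* refers to Hamming distortion with $D=0$, and $H_\alpha$ is the Rényi entropy of order $\alpha$.

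**Corollary 4.** *For a DMS with $0<R(D)<C$, the following hold.*

*(i) $\min\{E_{\rm sum},\tilde C\}\le E^\dagger(D)\le E_{\rm sum}\le E^*(D)$. In particular, the sum rule is exact whenever $E_{\rm sum}\le\tilde C$.*

*(ii) If $E^\dagger(D)<E^*(D)$, then $E_{\rm sep}<E^\dagger(D)$.*

*(iii) In the lossless case,*
$$E_{\rm sum}=\max_{0\le\rho\le B/C}\rho\,\big(C-H_{1/(1+\rho)}(P_V)\big),$$
*and $E_{\rm sep}<E^\dagger(0)<E^*(0)$ for every nonuniform $P_V$.*

*(iv) On every channel considered here, $E^\dagger(0)<E_{\rm sum}$ for lossless transmission of a Bernoulli($\beta$) source, provided that $\beta>0$ is sufficiently small.*

**Corollary 5.** *Let $U_N$ be a sequence of sources with $p_N(1)\ge1/2$ for large $N$. Suppose that $-\frac1N\ln p_N(\lceil e^{NR}\rceil)\to F(R)$ for each $R\in[0,C]$, where $F$ is finite and continuous. Then the uniform-delay reliability function, defined with $U_N$ in place of $V^N$, is*
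$$\min_{0\le R\le C}\Big\{F(R)+B\big[1-\Lambda(R,F(R))\big]^+\Big\}.$$

For an i.i.d. unit-variance Gaussian source with quadratic distortion and $0<D<1$, the hypothesis holds with $F(R)=\frac12(e^{2s}-1)-s$, where $s=[R-\frac12\ln\frac1D]^+$ [15].

We make several remarks.

1. The formula for $T_E(Q)$ has a simple interpretation. Type $Q$ has probability about $e^{-NF_Q}$, so its own errors need only have exponent $E-F_Q$. A control phase of length $N(E-F_Q)/B$ provides this. However, a typical sequence may be mistaken for one of type $Q$, and that event must have the full exponent $E$. The message phase has to supply the missing $F_Q$ while it conveys $R_Q$, which takes $N\Lambda(R_Q,F_Q)$ channel uses. The sum rule ignores this requirement.

2. Since $T_E(P_V)=R(D)/C+E/B$, averaging Theorem 2 over the source gives back (1) when $R(D)>0$. We do not use the proofs in [2]. The code there retransmits the index of one fixed-rate source code, and its analysis treats the source as redrawn in each block. For a fixed sequence outside the cover, the encoder would reject every block. Our source description has a rate that depends on the type.

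3. The cost of the uniform constraint can be large. A binary symmetric channel with crossover probability $0.1$ has $C\approx0.368$, $\tilde C\approx0.511$, and $B\approx1.758$. For lossless transmission of a Bernoulli($0.01$) source, (1) gives $1.49$, whereas Corollary 4 gives $E^\dagger(0)\approx0.196$.

4. The proofs also solve Csiszár's problem of several message classes for variable-length feedback codes. Fix finitely many classes with $\lceil e^{NR_j}\rceil$ messages, where $R_j>0$. Require each message in class $j$ to have error exponent at least $E_j>0$ and expected decoding time at most $NT_j+o(N)$, uniformly over the class. With $E_{\max}=\max_jE_j$, this is possible if and only if
$$T_j\ge\Lambda(R_j,E_{\max}-E_j)+E_j/B\qquad\text{for all }j.$$
Sufficiency is Proposition 7 with $L=NE_{\max}$ and $F_j=N(E_{\max}-E_j)$. For necessity, apply Proposition 10 with $\mu$ uniform on class $j$ and $\nu$ uniform on a class attaining $E_{\max}$. Take $F=F_j$ and $L=N(E_{\max}-\delta)$, and let $\delta\downarrow0$.

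## IV. Achievability Proof

Our building block is a block code with one extra input word, the *alert word*, which forces an erasure with high probability. The following is a finite-length form of the construction in [11]–[13].

**Lemma 6.** *Let $r,F\ge0$ and $0<\delta\le1/2$. Write $\Lambda=\Lambda(r,F)$ and $\gamma=\ln(1/\delta)$. There is a block code of length at most $\Lambda+K(\sqrt{\Lambda\gamma}+\gamma)$, with $\lceil e^r\rceil$ codewords and an alert word, such that*

- *each codeword is decoded correctly with probability at least $1-\delta$;*
- *when the alert word is sent, the decoder erases with probability at least $1-e^{-F}$.*

We call this an $(r,F)$-block.

*Proof.* Put $s=K_0(\sqrt{\Lambda\gamma}+\gamma)$, with $K_0$ to be chosen. Take a two-term family satisfying (3) for $(r+s,F+s)$, with total time at most $\Lambda(r+s,F+s)+1$. Assign $\lceil t_k\rceil$ positions to the pair $(\Pi_k,x_k)$. By (5) and $C\le B$, the length satisfies
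$$n\le\Lambda+2s/C+3.$$
Let $(\Pi_{(i)},x_{(i)})$ be the pair at position $i$, and let $q_i=\Pi_{(i)}W$. The alert word is $(x_{(1)},\dots,x_{(n)})$.

Draw $2\lceil e^r\rceil$ codewords independently from $\prod_i\Pi_{(i)}$. The decoder outputs $m$ if
$$\sum_{i=1}^n\ln\frac{q_i(Y_i)}{W(Y_i|x_{(i)})}\ge F \tag{11}$$
and $m$ is the only index for which
$$\sum_{i=1}^n\ln\frac{W(Y_i|X_i(m))}{q_i(Y_i)}\ge r+\frac s2. \tag{12}$$
Otherwise it erases. Under the alert word, (11) has probability at most $e^{-F}$ by Markov's inequality, whatever the codebook.

Now suppose that a random codeword is sent. For this codeword, each of the sums in (11) and (12) has independent terms in $[-b,b]$, and its mean exceeds the threshold by at least $s/2$. Any other codeword satisfies (12) with probability at most $e^{-r-s/2}$. By Hoeffding's inequality, decoding fails with probability at most
$$2\exp\Big(-\frac{s^2}{8nb^2}\Big)+4e^{-s/2}. \tag{13}$$
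We have $s\ge K_0\gamma$, $\gamma\ge\ln2$, and
$$\frac{n\gamma}{s^2}\le\frac1{K_0^2}+\frac2{CK_0}+\frac3{K_0^2\ln2}.$$
Hence (13) is at most $\delta/2$ for a value of $K_0$ that depends only on the channel. Fix a codebook whose average failure probability is at most $\delta/2$. Keep its better half, and treat the discarded indices as erasures. ∎

**Proposition 7 (Achievability).** *Let a message set be divided into $J$ classes, where class $j$ has at most $e^{r_j}$ messages and $r_j\ge0$. Let $0\le F_j\le L$, $\theta_j=\theta(r_j,F_j,L)$, and $T=\max_j\theta_j$. There is a variable-length feedback code in which every message of class $j$ has error probability at most $e^{F_j-L}$ and expected decoding time at most*
$$\theta_j+K(\omega(T)+\ln J).$$

The code repeats rounds as in [6]. Each round begins with a short header that names the class. The header is only weakly protected, and the alert words of the next two phases jointly detect its errors.

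*Proof.* All blocks below come from Lemma 6 with $\delta=1/(3(T+2))$. An index that is not assigned to a message counts as an erasure.

*Step 1: Encoding and decoding.* Let the message be $m$, in class $j$. A round has three phases. Any erasure ends the round and starts a new one. The encoder learns each decision through the feedback.

- *Header.* The encoder sends $j$ with an $(\ln J,0)$-block. Let $k$ be the decoded class.
- *Message phase.* An $(r_k,F_k)$-block is used. The encoder sends the codeword of $m$ if $k=j$, and the alert word otherwise. Let $\hat m$ be the decoded message of class $k$.
- *Control phase.* A $(0,L-F_k+\ln2)$-block is used. The encoder sends its only codeword if $\hat m=m$, and the alert word otherwise. If there is no erasure, the decoder stops and outputs $\hat m$.

Given $m$, the rounds are independent and identically distributed.

*Step 2: Expected decoding time.* A round with decoded class $k$ lasts at most $\theta_k+c$, where $c=K(\omega(T)+\ln J)$. All three blocks are decoded correctly with probability at least $1-1/(T+2)\ge1/2$. Thus the expected number of rounds is at most $2$.

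If the first round is decoded correctly, then $\tau\le\theta_j+c$. Otherwise, at most three rounds are used on average. Therefore
$$\mathbb E[\tau|m]\le\theta_j+c+\frac{3(T+c)}{T+2},$$
which has the required form.

*Step 3: Error probability.* Condition on the decoded class $k$ in a round. If $k=j$, a wrong message is accepted with probability at most $\frac12e^{F_j-L}$. If $k\ne j$, both alert words must escape erasure. This has probability at most
$$e^{-F_k}\cdot\tfrac12e^{F_k-L}=\tfrac12e^{-L}\le\tfrac12e^{F_j-L}.$$
Multiplying by the expected number of rounds completes the proof. ∎

*Proof of Theorem 2(a).* By the type covering lemma [14, Lemma 9.1], each $\mathcal T_Q$ is covered by at most $e^{N(R_Q+\delta_N)}$ distortion balls, where $\delta_N\to0$ does not depend on $Q$.

Put $L=NE$. For each type with $F_Q<E$, form a class from the centers of these balls, with $(r_j,F_j)=(N(R_Q+\delta_N),NF_Q)$. A sequence of that type is mapped to a center whose ball contains it. All remaining sequences are mapped to one extra message with an arbitrary reproduction. It forms a class with $(r_j,F_j)=(0,L)$.

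Here $T=O(N)$ and $\ln J=O(\ln N)$, so Proposition 7 gives the stated delays. Since $P_V^N(\mathcal T_Q)\le e^{-NF_Q}$, each type contributes at most $e^{-NE}$ to $\mathsf P_{\rm d}$. There are polynomially many types. ∎

*Proof of (9).* Assume that $\Theta=\Theta(\varepsilon)$ is finite. Let $k\ge0$ be the largest integer with $p(2^k)\ge\varepsilon$. By (4), $k\ln2\le C\Theta$.

For $0\le j\le k$, choose a source codebook $\mathcal C_j$ with $2^{j+1}$ codewords. For $j<k$, let it leave probability at most $2p(2^{j+1})$ uncovered. For $j=k$, let it leave probability less than $\varepsilon$ uncovered. Map $u$ to a covering codeword in the first $\mathcal C_j$ that has one, and to an arbitrary codeword if there is none.

The probability that $\mathcal C_j$ is the first covering codebook is at most $2p(2^j)$. For $j=0$ this uses $p(1)\ge1/2$. Apply Proposition 7 to the classes $\mathcal C_j$ with
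$$r_j=(j+1)\ln2,\qquad F_j=\ln\frac1{p(2^j)},\qquad L=\ln\frac{2(k+1)}\varepsilon.$$
Then
$$\mathsf P_{\rm d}\le\varepsilon+\sum_{j=0}^k2p(2^j)e^{F_j-L}=2\varepsilon.$$
By (5), $\theta_j\le\Theta+(\ln2)/C+\ln(2k+2)/B$ for every $j$, and (9) follows. ∎

## V. Converse Proof

We test one code against two source distributions. The distribution $\mu$ represents a rare part of the source, whose delay we wish to bound. The distribution $\nu$ represents the bulk of the source, which needs stronger protection.

Fix a code, and write $\mathsf P_{\rm d}(\pi)$ for its excess-distortion probability when $U\sim\pi$. Until the end of Proposition 10, we assume that $r\ge0$, $0\le F\le L$, and
$$\sup_{\hat u}\mu(\mathcal S(\hat u))\le e^{-r},\quad\ \sup_{\hat u}\nu(\mathcal S(\hat u))\le\tfrac12,\quad\ \mathsf P_{\rm d}(\mu)\le e^{F-L},\quad\ \mathsf P_{\rm d}(\nu)\le e^{-L}. \tag{14}$$
Probabilities and expectations refer to $U\sim\mu$. We may suppose that $\mathbb E\tau<\infty$, and we put $\ell=\mathbb E\tau+2$.

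Let $\Pi_n$ be the distribution of $X_n$ given $Y^{n-1}$, and let $q_n=\Pi_nW$. The posterior distribution of $U$ satisfies
$$\mu_n(du)=\frac{W(Y_n|f_n(u,Y^{n-1}))}{q_n(Y_n)}\,\mu_{n-1}(du),\qquad\mu_0=\mu. \tag{15}$$
Define
$$i_n:=I(\Pi_n,W),\qquad a_n:=\max_xD(q_n\|W_x).$$
These are functions of $Y^{n-1}$. By Definition 3 and (4),
$$\Lambda(i_n,a_n)\le1,\qquad a_n\le B. \tag{16}$$

As in [2] and [7], we split the transmission at the time when the decoder becomes fairly confident. Let
$$G_n:=\inf_{\hat u}\mu_n(\mathcal S(\hat u)^c),\qquad\sigma:=\min\big\{\tau,\ \inf\{n\ge0:G_n<1/\ell\}\big\}.$$
The quantity $G_n$ is the conditional excess-distortion probability of the distortion-MAP rule of [2].

In channel coding, the transmission after $\sigma$ contains a binary test of the tentative decision. With overlapping balls, the final reproduction need not settle such a test. The following lemma replaces that step. It allows the ball to be chosen at time $\tau$.

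**Lemma 8.** *Let $\xi\le\tau$ be a stopping time of the outputs. Let $\pi$ be a probability measure on $\mathcal U$, determined by $Y^\xi$, such that $\pi(\mathcal S(\hat u)^c)\ge\lambda/\ell$ for every $\hat u$. Define*
$$Z(u):=\sum_{\xi<n\le\tau}\ln\frac{q_n(Y_n)}{W(Y_n|f_n(u,Y^{n-1}))},\qquad A:=\sum_{\xi<n\le\tau}a_n.$$
*Then, with $\Delta:=\ln(\ell/\lambda)+b\sqrt{2\ell\ln(\ell/\lambda)}$,*
$$\mathbb EA\ \ge\ -\ln\mathbb E\int_{\mathcal S(\hat U)^c}e^{-Z(u)}\,\pi(du)\ -\ \Delta. \tag{17}$$

*Proof.* Given $Y^\tau$, draw an auxiliary point $U'$ from $\pi$ conditioned on $\mathcal S(\hat U)^c$. Its conditional density with respect to $\pi$ is at most $\ell/\lambda$. Since $|Z(U')|\le b\tau$, this variable is integrable. Jensen's inequality gives
$$\mathbb E\int_{\mathcal S(\hat U)^c}e^{-Z}\,d\pi\ \ge\ \frac\lambda\ell\,\mathbb Ee^{-Z(U')}\ \ge\ \frac\lambda\ell\,e^{-\mathbb EZ(U')}. \tag{18}$$

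Fix $u$ and $s>0$. Given $Y^{n-1}$, the output $Y_n$ has distribution $q_n$. The $n$th summand of $Z(u)$ therefore lies in $[-b,b]$ and has conditional mean at most $a_n$. Put
$$\Gamma(u):=\exp\Big(s\big(Z(u)-A\big)-\frac{s^2b^2}2(\tau-\xi)\Big).$$
By Hoeffding's lemma, $\Gamma(u)$ is the terminal value of a nonnegative supermartingale that equals $1$ at time $\xi$. Hence $\mathbb E[\Gamma(u)|Y^\xi]\le1$.

Because $\pi$ is determined by $Y^\xi$, it follows that $\mathbb E\int\Gamma\,d\pi\le1$. The density bound then gives $\mathbb E\Gamma(U')\le\ell/\lambda$. A second use of Jensen's inequality yields
$$\mathbb EZ(U')\le\mathbb EA+\frac{\ln(\ell/\lambda)}s+\frac{sb^2\ell}2.$$
Minimize over $s$ and substitute in (18). ∎

**Lemma 9.** *If $r\ge\ln2$, then $G_\sigma\ge\lambda/\ell$ and*
$$\bar I:=\mathbb E\sum_{n\le\sigma}i_n\ \ge\ (1-e^{F-L})\,r-2(C+\ln2).$$

*Proof.* We have $G_0\ge1/2\ge1/\ell$. If $\sigma\ge1$, then $G_{\sigma-1}\ge1/\ell$. Since (15) implies $G_n\ge\lambda G_{n-1}$, the first claim follows.

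By (15), $\ln(d\mu_\sigma/d\mu)(U)$ is the sum of $\ln\big(W(Y_n|X_n)/q_n(Y_n)\big)$ over $n\le\sigma$. These terms are bounded and have conditional means $i_n$. Also, $\{n\le\sigma\}$ is determined by $Y^{n-1}$. Thus $\bar I=I(U;Y^\sigma)$.

Define a reproduction $\tilde U$ from $Y^\sigma$ as follows. If $\sigma=\tau$, let $\tilde U=\hat U$. Otherwise choose $\tilde U$ with $\mu_\sigma(\mathcal S(\tilde U))>1-1/\ell$. Then
$$\mathbb P(U\in\mathcal S(\tilde U))\ge(1-1/\ell)\,\mathbb P(U\in\mathcal S(\hat U))\ge(1-1/\ell)(1-e^{F-L}).$$
Under the product of the marginals of $U$ and $Y^\sigma$, the same event has probability at most $e^{-r}$. Data processing for relative entropy gives
$$\bar I\ge(1-1/\ell)(1-e^{F-L})\,r-\ln2.$$
Divide by $1-1/\ell$, and use $\bar I\le C\ell$ and $\ell\ge2$. ∎

**Proposition 10 (Converse).** *Under (14),*
$$\mathbb E\tau+K\omega(\mathbb E\tau)\ge\theta\big((1-e^{F-L})r,\,F,\,L\big).$$

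*Proof.* Let $A_1=\mathbb E\sum_{n\le\sigma}a_n$ and $A_2=\mathbb E\sum_{\sigma<n\le\tau}a_n$. Note that $\Delta\le K\omega(\mathbb E\tau)$.

First apply Lemma 8 with $\xi=0$ and $\pi=\nu$. Consider any output string on which the decoder stops. Its probability given $U=u$ is $e^{-Z(u)}$ times its probability under $\mu$. The expectation on the right of (17) is therefore at most $\mathsf P_{\rm d}(\nu)$, and
$$A_1+A_2\ge L-\Delta. \tag{19}$$
By (16), this gives $\mathbb E\tau\ge(L-\Delta)/B$. If $r<\ln2$, we are done, because $\theta(r,F,L)\le r/C+L/B$.

Now let $r\ge\ln2$. By Lemma 9, we may apply Lemma 8 with $\xi=\sigma$ and $\pi=\mu_\sigma$. In this case $e^{-Z}d\mu_\sigma=d\mu_\tau$ by (15), so the expectation on the right of (17) is $\mathsf P_{\rm d}(\mu)$. Hence $A_2\ge L-F-\Delta$. Together with (19), this gives
$$A_2\ge L-F-\Delta+[F-A_1]^+. \tag{20}$$

By (16), subadditivity, and Jensen's inequality, $\mathbb E\sigma\ge\Lambda(\bar I,A_1)$. Also by (16), $\mathbb E(\tau-\sigma)\ge A_2/B$. Using (20) and then (5),
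$$\mathbb E\tau\ \ge\ \Lambda(\bar I,A_1)+\frac{[F-A_1]^+}B+\frac{L-F-\Delta}B\ \ge\ \Lambda(\bar I,F)+\frac{L-F-\Delta}B.$$
Lemma 9 and (5) complete the proof. ∎

*Proof of Theorem 2(b).* Fix a type $Q'$ and a reproduction $\hat v^N$. Split $\mathcal T_{Q'}\cap\mathcal S(\hat v^N)$ according to the joint type with $\hat v^N$. Each part has at most $e^{N(H(Q')-R_{Q'})}$ elements. With $c=|\mathcal V|^2+|\mathcal V|$, it follows that
$$\frac{|\mathcal T_{Q'}\cap\mathcal S(\hat v^N)|}{|\mathcal T_{Q'}|}\le(N+1)^ce^{-NR_{Q'}}. \tag{21}$$
Near $P_V$ we have $R_{Q'}\ge R(D)/2>0$. By (21) and the law of large numbers, every ball has $P_V^N$-probability at most $1/2$ for large $N$.

Take $0<E'<E$, with $E'>F_Q$ if $F_Q<E$. Let $\nu=P_V^N$, let $\mu$ be uniform on $\mathcal T_{Q_N}$, and set
$$L=NE',\qquad F=\min\{L,-\ln P_V^N(\mathcal T_{Q_N})\},\qquad r=[NR_{Q_N}-c\ln(N+1)]^+.$$
Since $\mu$ is $\nu$ conditioned on $\mathcal T_{Q_N}$, conditions (14) hold for large $N$.

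If $F_Q<E$, then $F/N\to F_Q$ and $e^{F-L}\to0$. Proposition 10 then shows that the limit inferior in the theorem is at least $\theta(R_Q,F_Q,E')$. If $F_Q\ge E$, it gives the lower bound $E'/B$. Let $E'\uparrow E$. ∎

An arbitrary source has no type classes. The usual greedy covering argument supplies a substitute.

**Lemma 11.** *If $p(M)=e^{-F}>0$, there is a set $\mathcal A$ with $P_U(\mathcal A)\ge e^{-F}$ such that $P_U(\mathcal S(\hat u)|\mathcal A)\le(F+1)/M$ for every $\hat u$.*

*Proof.* We may assume that $F+1<M$. Start from $\mathcal A_0=\mathcal U$. As long as some ball has probability greater than $(F+1)/M$ given $\mathcal A_i$, remove it to form $\mathcal A_{i+1}$. By the definition of $p$, we have $P_U(\mathcal A_i)\ge e^{-F}$ for $i\le M$. If $M$ removals took place, we would also have
$$P_U(\mathcal A_M)\le\Big(1-\frac{F+1}M\Big)^M\le e^{-F-1},$$
a contradiction. The procedure therefore stops earlier, at a set with the required properties. ∎

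*Proof of (10).* Take a code with $\mathsf P_{\rm d}\le\eta\varepsilon$ and finite uniform delay $t$. Fix $M$ with $p(M)=e^{-F}\ge\varepsilon$, and let $\mathcal A$ be given by Lemma 11. Conditions (14) hold with
$$\nu=P_U,\qquad\mu=P_U(\cdot|\mathcal A),\qquad L=\ln\frac1{\eta\varepsilon},\qquad r=[\ln M-\ln(F+1)]^+.$$
We have $e^{F-L}\le\eta$, and $\mathbb E\tau\le t$ under $\mu$. Proposition 10, homogeneity, and (5) give
$$t+K\omega(t)\ge(1-\eta)\Big(\Lambda(\ln M,F)+\frac1B\ln\frac{p(M)}\varepsilon\Big)-\frac{\ln(F+1)}C.$$
Proposition 10 also gives $F\le L\le B(t+K\omega(t))$, so the last term can be absorbed into $K\omega(t)$. Take the supremum over $M$ and the infimum over codes. ∎

## VI. Conclusion

For a DMS with $R(D)>0$ and a DMC with positive capacity and positive transition probabilities, we have determined the reliability function when the expected decoding time is bounded for every source sequence. The large deviations of the source, which play no role under an average delay constraint, return in the answer. Marton's and Burnashev's exponents add according to Csiszár's rule as long as the result does not exceed the red-alert exponent. Beyond that point, protecting typical sequences from being mistaken for rare ones can lower the exponent further. We have not treated the case $R(D)=0$, and we do not claim that the remainder terms in Theorem 3 have the best possible order.

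## Appendix A: Proof of Corollary 4

Let $\Phi(Q)$ be the expression in braces in (7).

(i) The bound $\Lambda(R,F)\ge R/C$ gives $E^\dagger\le E_{\rm sum}$, and the choice $Q=P_V$ gives $E_{\rm sum}\le E^*$. The upper bound in (4) yields
$$\Phi(Q)\ge B(1-R_Q/C)+\min\{F_Q,\,R_Q\tilde C/C\}. \tag{22}$$
If $R_Q\le C$, the right side is at least $\min\{E_{\rm sum},\tilde C\}$, since $\tilde C\le B$. If $R_Q>C$, then $\Phi(Q)\ge F_Q\ge E_{\rm sum}$.

(ii) Let $Q$ minimize $\Phi$. Since $\Phi(P_V)=E^*$, we have $F_Q>0$. We also have $R_Q>0$, since otherwise $\Phi(Q)\ge B>E^*$. By (22), $B(1-R_Q/C)<E^\dagger$, and clearly $F_Q\le E^\dagger$.

Put $Q'=(1-t)Q+tP_V$ for a small $t>0$. By convexity and continuity,
$$\max\{F_{Q'},\,B(1-R_{Q'}/C)\}<E^\dagger.$$
If $R<R_{Q'}$, then $F_{\rm M}(R)\le F_{Q'}$. Otherwise $B(1-R/C)\le B(1-R_{Q'}/C)$. Hence $E_{\rm sep}<E^\dagger$.

(iii) Here $R_Q=H(Q)$, so
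$$E_{\rm sum}=\min_Q\max_{0\le\rho\le B/C}\{F_Q+\rho(C-H(Q))\}.$$
The objective is convex in $Q$ and linear in $\rho$, so the two extrema may be exchanged. The formula follows from the identity
$$\min_Q\{F_Q-\rho H(Q)\}=-\rho H_{1/(1+\rho)}(P_V).$$
For nonuniform $P_V$ and $\rho>0$, we have $H_{1/(1+\rho)}(P_V)>H(P_V)$. Thus $E_{\rm sum}<E^*$, and parts (i) and (ii) apply.

(iv) The bound $\Lambda(R,F)\ge(R+F)/B$ gives $\Phi(Q)\le\max\{F_Q,B-R_Q\}$. Let $Q$ be Bernoulli($q$), with $q=B/(2\ln(1/\beta))$. As $\beta\to0$, we have $F_Q\le B/2+o(1)$ and $R_Q=H(Q)\ge q$. Hence $E^\dagger\le B-q$ for small $\beta$.

On the other hand, take $\rho=B/C$ in (iii), and put $\alpha=C/(B+C)$. Then
$$E_{\rm sum}\ge B-\frac1\alpha\ln\big(\beta^\alpha+(1-\beta)^\alpha\big)\ge B-\frac{\beta^\alpha}\alpha.$$
Since $\beta^\alpha=o(q)$, the claim follows. ∎

## Appendix B: Proof of Corollary 5

Let $E_0$ be the stated minimum, and let $F_N(R)=-\frac1N\ln p_N(\lceil e^{NR}\rceil)$. These functions are monotone and their limit is continuous, so they converge uniformly on $[0,C]$.

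Let $0<E<E_0$ and $\varepsilon=e^{-NE}$. Since $\Lambda(C,\cdot)\ge1$, we have $F(C)\ge E_0$. For large $N$, every $M$ in (8) is therefore of the form $e^{NR}$ with $R\le C$ and $F_N(R)\le E$. By uniform convergence,
$$F_N(R)+B[1-\Lambda(R,F_N(R))]^+\ge E_0-o(1),$$
so the positive part is nonzero. It follows that
$$\Theta(\varepsilon)/N\le1-(E_0-E)/B+o(1).$$
By (9), the exponent $E$ is achievable.

Now let $E>E'>E_0$, and let $R$ be a minimizer. Then $F(R)<E'$, and the choice $M=\lceil e^{NR}\rceil$ in (8) gives
$$\Theta(e^{-NE'})/N\ge1+(E'-E_0)/B-o(1).$$
Codes with exponent at least $E$ have $\mathsf P_{\rm d}\le e^{-NE'}/N$ for large $N$. By (10) with $\eta=1/N$, they violate the delay constraint. ∎
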